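\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\lV}{\underline V}
\newcommand{\uV}{\overline V}
\DeclareMathOperator{\Val}{Value}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\In}{\mathrm{in}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp hardness threshold for recursive games with one doubling tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Castronova, Chen and Zumbrun gave a simple criterion under which a player can force a nonnegative return in a single-state recursive game with growing stakes. We find the limits of such criteria in a minimal class of symmetric games: rock-paper-scissors on an oriented graph, with unit antes and replayed ties, where one diagonal tie doubles the pot. Let $c_*=0.2094\ldots$ be the real root of $7c^3+7c^2+3c=1$. For $c_*\leq c\leq 1$, one linear program decides whether a player can keep the expected loss below $c$. For every fixed $0<c<c_*$, it is NP-hard to distinguish games in which this is impossible from games of value zero. Existence of a value is coNP-complete. We find the corresponding threshold for every rational stakes multiplier greater than one.

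Unconditionally, there are such games with $N$ pure strategies and value zero in which $2^{\Omega(N)}$ different mixed strategies are needed to keep the loss below $1/5$. Finally, the largest number of connected components of the fixed-point set of the value map of an $N\times N$ game is $2^{\Theta(N)}$. For square games this answers a question of Buck, Lee, Platnick, Wheeler and Zumbrun, up to the constant in the exponent.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

In the stochastic games of Shapley \cite{Sh} and the recursive games of Everett \cite{E}, play may last indefinitely, but the amount at stake never grows. Castronova, Chen and Zumbrun \cite{CCZ} removed this restriction in order to treat Guts Poker. Their single-state \emph{generalized recursive game} has a payoff matrix $A$, a matrix $B\geq 0$ of stakes multipliers, and a fee of $t$ times the current stakes for leaving. Money can stay in the pot forever. The return $\lV$ that player 1 can force may therefore be smaller than the bound $\uV$ that player 2 can impose, and even a symmetric game may have no value.

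The main general result of \cite{CCZ}, Theorem 4.8 there, is a termination criterion. Write $J$ for the all-ones matrix. Then $\lV\geq0$ provided some mixed strategy $\pi$ satisfies, entry by entry,
\begin{equation}\label{crit}
\pi^TA\geq 0,\qquad \pi^T\big(A-t(B-J)\big)>0 .
\end{equation}
This can be tested by one linear program, and \cite[Corollary 4.11]{CCZ} presents it as necessary as well for fair games. Buck, Lee, Platnick, Wheeler and Zumbrun \cite{BLPWZ} pointed out that a sequence of different strategies might be required, and extended the criterion to allow for this. They also asked how many fixed points the value map $T(V)=\Val(A+BV)$ can have \cite[\S2.2]{BLPWZ}.

Here we ask how far such criteria can be improved. We work with about the smallest departure from Everett's setting that one can make. Two players ante one unit each and play rock-paper-scissors on an oriented graph. The winner takes the pot and ties are replayed. There is one marked vertex, and when both players choose it the pot is doubled before the replay. The game is symmetric, so $-1\leq\lV\leq0$, and it has a value exactly when $\lV=0$.

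Our main result is that the difficulty of these games changes abruptly at the real root
$$
c_*=0.2094\ldots\qquad\text{of}\qquad 7c^3+7c^2+3c=1.
$$
For $c_*\leq c\leq1$ there is a necessary and sufficient criterion of the same kind as \eqref{crit}: $\lV>-c$ if and only if $\pi^T(A-c(B-J))>0$ for some $\pi$; see Theorem \ref{easythm}. For each fixed $0<c<c_*$, it is NP-hard to distinguish $\lV<-c$ from $\lV=0$; see Theorem \ref{hardthm}. Existence of a value is coNP-complete, although it can be decided in polynomial time when $B\leq J$. Doubling may be replaced by any rational multiplier $\beta>1$, and we determine the threshold $c_*(\beta)\in(1/5,1/3]$ in each case. If a sufficiently large fixed number of doubling ties is allowed, off the diagonal, then hardness extends to any given $c<1$; see Theorem \ref{manythm}.

The same construction gives two lower bounds that need no complexity assumption. There are games with one doubling tie, $N$ pure strategies and value zero in which $2^{\Omega(N)}$ different mixed strategies are needed to keep the loss below any fixed $c<c_*$; see Theorem \ref{repthm}. So \eqref{crit} is not necessary even for symmetric games, and its extension in \cite{BLPWZ} can require exponentially many strategies. Also, the largest number of components of the fixed-point set of $T$, over all $N\times N$ games, is $2^{\Theta(N)}$; see Theorem \ref{fixthm}.

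The closest earlier work concerns linear programs with one parameter. Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL} proved NP-completeness for extremizing the value of a linear program whose matrix depends linearly on a scalar. Sugishita and Carvalho \cite{SC} encoded satisfiability in the digits of one scalar for bilevel programs, and used chains of variables to avoid large coefficients, as we do. The device of placing a polyhedron against a single parabola goes back to Pardalos and Vavasis \cite{PV} and Matsui \cite{Ma}. Exponentially many breakpoints in parametric programming were found by Murty \cite{Mu}. Section \ref{s:cube} is a variant of the large shadow of the Klee--Minty cube due to G\"artner, Helbling, Ota and Takahashi \cite{GHOT}. On the positive side, Everett games with a fixed number of states are solvable in polynomial time \cite{HKLMT}, as is value-positivity of a matrix game under an infinitesimal perturbation \cite{COS}.

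In view of \cite{BCLL,Ma}, some hardness is to be expected when $A$ and $B$ are arbitrary. In our games, however, no coefficients can be chosen. The parameter enters every losing cell in the same way, and a single cell opposes it. This rigidity makes the problem easy over most of the parameter range. What is new here is the exact extent of that range, hardness everywhere beyond it, and the resulting lower bounds for strategies and fixed points of recursive games.

\section{Description of the games}\label{s:desc}

\subsection{Generalized recursive games}
We follow \cite[\S4.4]{CCZ}. If the players choose $i$ and $j$, player 1 receives $A_{ij}$ times the current stakes, and the stakes are then multiplied by $B_{ij}\geq0$. The termination fee is $t>0$. The value map $T(V)=\Val(A+BV)$ is continuous and nondecreasing, and one sets
\begin{equation}\label{values}
\lV_n=T^n(-t),\qquad \lV=\sup_{n\geq0}\lV_n,\qquad \uV=\inf_{n\geq0}T^n(t).
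\end{equation}
The game \emph{has a value} if $\lV=\uV$. For a finite set $\Pi$ of mixed strategies, define $\lV_\Pi$ in the same way from
$$
T_\Pi(V)=\max_{\pi\in\Pi}\min_j\big(\pi^T(A+BV)\big)_j .
$$
This is the return that player 1 can force using strategy sequences with all terms in $\Pi$. A lottery over members of $\Pi$ counts as a new mixed strategy.

\subsection{Rock-paper-scissors with raised ties}
Fix a rational $\beta>1$. An \emph{RPS game} has as pure strategies the vertices of a directed graph with no loops or opposite arcs. We say that $i$ \emph{beats} $j$ if there is an arc from $i$ to $j$, and then set
$$
A_{ij}=1,\qquad A_{ji}=-1,\qquad B_{ij}=B_{ji}=0.
$$
Every other unordered pair $\{i,j\}$, including the case $i=j$, is a \emph{tie}, with $A_{ij}=A_{ji}=0$. A tie is either \emph{ordinary}, with $B_{ij}=B_{ji}=1$, or \emph{raised}, with $B_{ij}=B_{ji}=\beta$. As in Guts, a player who leaves forfeits the ante, so $t=1$.

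A \emph{one-cell game} is an RPS game whose only raised tie is a diagonal cell $(e,e)$.

\section{Analytic framework: barriers}\label{s:frame}

\subsection{Barriers and the lower value}
Call $V\geq-t$ a \emph{barrier} if $T(V)\leq V$. The following is essentially \cite[Remark 4.13]{CCZ}.

\begin{lemma}\label{barlem}
$\lV$ is the least barrier, or $+\infty$ if there is none. The same holds for $\lV_\Pi$ and $T_\Pi$.
\end{lemma}

\begin{proof}
If $V$ is a barrier, then $\lV_n\leq V$ for all $n$ by monotonicity. If $-t$ is a barrier, this gives $\lV=-t$. Otherwise $\lV_n$ is nondecreasing, and its limit, if finite, is a fixed point by continuity.
\end{proof}

In an RPS game, $A^T=-A$ and $B^T=B$, so $T(-V)=-T(V)$. Hence $\uV=-\lV$ and $0$ is a barrier. Thus $-1\leq\lV\leq0$, and the game has a value if and only if $\lV=0$.

\subsection{Normal form}
Parametrize $[-1,0)$ increasingly by $r\in[0,1)$, and introduce $\kappa$ and $\theta$, by
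$$
V(r)=-\frac{1-r}{1+r},\qquad \kappa=\frac{\beta-1}2,\qquad \theta=\theta(r)=\kappa(1-r).
$$
For $V=V(r)$, let $M(r)=(A+V(B-J))/(1-V)$. Its entries are
\begin{equation}\label{entries}
1\ \text{(win)},\qquad -r\ \text{(loss)},\qquad 0\ \text{(ordinary tie)},\qquad -\theta\ \text{(raised tie)},
\end{equation}
and $T(V)-V=(1-V)\Val(M(r))$. Call $r$ \emph{blocked} if $M(r)y\leq0$ for some nonzero $y\geq0$. By the minimax theorem, $r$ is blocked exactly when $V(r)$ is a barrier. \emph{So $\lV=0$ if no $r$ is blocked, and otherwise $\lV=V(r)$ for the least blocked $r$.}

\subsection{The threshold}
Suppose first that $\beta\leq9$, that is, $\kappa\leq4$. Put
\begin{equation}\label{psi}
\psi(r)=2-3r-\kappa r(1-r)^2,\qquad K(r)=\frac{1-r\theta}{\theta r^2},\qquad\text{so that}\quad K'(r)=-\frac{\psi(r)}{\kappa r^3(1-r)^2}.
\end{equation}
We have $\psi'=-3-\kappa(1-r)(1-3r)\leq-3+4/3<0$, while $\psi(1/2)\geq0>\psi(2/3)$. Thus $\psi$ has a unique zero $r_*\in[1/2,2/3)$, and $K$ decreases on $(0,r_*]$. For $\beta>9$ put $r_*=1/2$. In both cases let $c_*(\beta)=-V(r_*)$. Explicitly, $c_*(\beta)=1/3$ for $\beta\geq9$, and for $1<\beta\leq9$ it is the root in $(1/5,1/3]$ of
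\begin{equation}\label{cubic}
(5c-1)(1+c)^2=2(\beta-1)c^2(1-c).
\end{equation}
For $\beta=2$ this equation is $7c^3+7c^2+3c=1$.

\section{Analysis of large losses: a complete criterion}\label{s:easy}

Write $y(S)=\sum_{i\in S}y_i$. Let $\Out_i(y)$ be the total weight of the strategies that $i$ beats, and $\In_i(y)$ that of the strategies that beat $i$. In a one-cell game, $M(r)y\leq0$ means
\begin{equation}\label{rows}
\Out_i(y)\leq r\,\In_i(y)\quad(i\neq e),\qquad \Out_e(y)\leq r\,\In_e(y)+\theta y_e .
\end{equation}
Increasing $r$ helps every term except the last. Up to $r_*$, this one loss can always be repaired.

\begin{proposition}\label{monoprop}
In a one-cell game, if $0\leq r<r'\leq r_*$ and $r$ is blocked, then $r'$ is blocked.
\end{proposition}

\begin{proof}
Let $y\geq0$ be a nonzero solution of \eqref{rows}. If $y_e=0$, then $y$ is a solution at $r'$ too. If nothing beats $e$, the unit vector at $e$ is a solution at $r'$. So assume that $y_e=1$ and that some strategy beats $e$. The row of that strategy forces $r>0$. Put $\mu=r'/r>1$, $\theta=\theta(r)$ and $\theta'=\theta(r')$.

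\medskip
\emph{Case 1. ($\beta>9$).} Since $r'\leq1/2$, we have $1\leq\theta/\theta'\leq\mu$. Replace $y_e$ by $\theta/\theta'$ and $r$ by $r'$. Row $e$ remains valid. In any other row the left side grows by a factor at most $\mu$, and the right side by a factor at least $\mu$.

\medskip
\emph{Case 2. ($\beta\leq9$).} Let $S$ be the set of strategies beaten by $e$, and $O$ the complement of $S\cup\{e\}$. For some $0<\lambda\leq1$, set
$$
y'_e=1,\qquad y'=\lambda y\ \text{ on }S,\qquad y'=\lambda\mu y\ \text{ on }O.
$$
Then $y'\geq\lambda y$ everywhere, and $y'\leq\lambda\mu y$ away from $e$. Let $\Delta=\max\{y(S)-\theta,0\}$. There are three kinds of rows.

(a) If $i\neq e$ does not beat $e$, then $\Out_i(y')\leq\lambda\mu\,\Out_i(y)\leq\lambda r'\In_i(y)\leq r'\In_i(y')$.

(b) In row $e$ we have $\Out_e(y')\leq\lambda(\theta+\Delta)$. The strategies beating $e$ lie in $O$, and $r\,\In_e(y)\geq\Delta$, so $r'\In_e(y')\geq\lambda\mu^2\Delta$. The row therefore holds if
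\begin{equation}\label{need1}
\lambda X\leq\theta',\qquad\text{where } X=\theta-(\mu^2-1)\Delta.
\end{equation}

(c) Suppose that $i$ beats $e$. Let $\ell_i\geq0$ be $r$ times the $y$-weight of the members of $O$ that beat $i$. Since $e$ does not beat $i$, row $i$ gives $1\leq ry(S)+\ell_i$, so $\ell_i\geq1-r\theta-r\Delta$. Moreover,
\begin{align*}
\Out_i(y')&\leq1+\lambda\mu\big(\Out_i(y)-1\big),\\
r'\In_i(y')&=\lambda\mu\big(r\,\In_i(y)+(\mu-1)\ell_i\big)\geq\lambda\mu\big(\Out_i(y)+(\mu-1)\ell_i\big).
\end{align*}
The row therefore holds if
\begin{equation}\label{need2}
\lambda\mu\big(1+(\mu-1)\ell_i\big)\geq1.
\end{equation}

If $X\leq\theta'$, then $\lambda=1$ satisfies \eqref{need1} and \eqref{need2}. Otherwise take $\lambda=\theta'/X\in(0,1)$. Then \eqref{need1} holds, and \eqref{need2} follows once we show
$$
\theta'\mu\big(1+(\mu-1)(1-r\theta)\big)-\theta'r'(\mu-1)\Delta\ \geq\ \theta-(\mu^2-1)\Delta .
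$$
The terms in $\Delta$ compare correctly because $\theta'r'\leq\kappa/4\leq1$. For the other terms use $1-r\theta=\theta r^2K(r)$ and $K(r)\geq K(r')$:
$$
\theta'\mu\big(1+(\mu-1)(1-r\theta)\big)=\theta\theta'\big(r'+K(r)r'^2\big)\geq\theta\theta'\big(r'+K(r')r'^2\big)=\theta .
$$
So $M(r')y'\leq0$, and $r'$ is blocked.
\end{proof}

\begin{theorem}\label{easythm}
In a one-cell game, for $c_*(\beta)\leq c\leq1$, we have $\lV>-c$ if and only if some mixed strategy $\pi$ satisfies $\pi^T(A-c(B-J))>0$.
\end{theorem}

\begin{proof}
Write $-c=V(r')$, so that $r'\leq r_*$. By Lemma \ref{barlem}, $\lV\leq-c$ if and only if some $r\leq r'$ is blocked. By Proposition \ref{monoprop}, this holds if and only if $r'$ is blocked, that is, $\Val(A-c(B-J))\leq0$.
\end{proof}

\section{Encoding formulas as games}\label{s:encode}

We now show that, immediately beyond $r_*$, the blocked set can list the satisfying assignments of an arbitrary formula. All variables in this section are nonnegative.

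\subsection{Rules}
A \emph{rule} is an inequality
$$
y(S)\leq r\,y(S')+\theta\,y(S''),
$$
where $S,S',S''$ are pairwise disjoint sets of variables. It is \emph{raised} if $S''\neq\emptyset$.

\begin{lemma}\label{rulelem}
Every finite system of rules gives an RPS game in which $r$ is blocked if and only if the system has a nonzero solution at $r$. The game has at most one strategy for each variable and each rule, and three more. It has one raised tie for each element of each set $S''$, and $T(V)\geq V$ on $[-1,0)$. If there is just one raised rule, of the form $y(S)\leq\theta y_e$, the game may be taken to be a one-cell game.
\end{lemma}

\begin{proof}
Take a vertex for each variable and each rule, and three \emph{guards} that beat one another cyclically. Each guard beats every rule. A rule beats the variables in its set $S$, is beaten by those in $S'$, and has raised ties with those in $S''$. All other pairs are ordinary ties.

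The sum of the three guard rows of $M(r)$ has entry $3$ in rule columns, $1-r>0$ in guard columns, and $0$ in variable columns. Hence $\Val(M(r))\geq0$, and $M(r)y\leq0$ forces $y$ to be supported on the variables. For such $y$, the rule rows are exactly the rules, by \eqref{entries}, and the other rows vanish.

For the last assertion, delete the vertex of the raised rule, let $e$ beat the variables in $S$, and raise the tie $(e,e)$. Row $e$ now expresses the deleted rule. The rows of $S$ read $-ry_e\leq0$, which always holds.
\end{proof}

We say that a set of rules with auxiliary variables \emph{realizes} an inequality if three conditions hold: the rules imply the inequality; for $r>0$, every solution of the inequality extends to a solution of the rules; and the rules force the auxiliary variables to vanish when all the original ones do.

Fix a rational $r_0\in(0,1)$ and put $\rho=(r/r_0)^3$. For linear forms $F,F'$ with nonnegative integer coefficients, possibly sharing variables, write
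$$
F\preceq F'\quad\text{for}\quad F\leq\rho F',\qquad\qquad F\asymp F'\quad\text{for}\quad F\preceq F'\text{ and }F'\preceq F.
$$

\begin{lemma}\label{relaxlem}
The inequality $F\preceq F'$ is realized by unraised rules. The number of rules and variables is bounded in terms of $r_0$ and the sum of the coefficients. Among the original variables, only those of $F'$ occur on right-hand sides.
\end{lemma}

\begin{proof}
Clearing denominators, write the inequality as $\sum_l y_{i_l}\leq r^3\sum_m y_{j_m}$, with repetitions allowed. Introduce new variables $p_l,p'_m$ and the rules
$$
y_{i_l}\leq rp_l,\qquad \sum_lp_l\leq r\sum_mp'_m,\qquad p'_m\leq ry_{j_m}.
$$
A solution of the inequality extends by $p_l=y_{i_l}/r$ and $p'_m=ry_{j_m}$. The other assertions can be read off the rules.
\end{proof}

\subsection{The feedback loop}
Unraised rules only become easier as $r$ increases. We use the raised ties to build one inequality that becomes harder. There are three settings, in which $d$ denotes the number of raised ties:
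\begin{itemize}
\item[(I)] $d=1$, $\beta\leq9$ and $r_0>r_*$;
\item[(II)] $d=1$, $\beta>9$, $r_0>1/2$ and $r_0\theta(r_0)>1$;
\item[(III)] $\beta=2$ and $d\geq2/r_0$.
\end{itemize}
For any $\beta>1$, every rational $r_0$ slightly above $r_*$ falls under (I) or (II). \emph{From now on, all implied constants depend only on $\beta$, $d$ and $r_0$.} We use the same letter for a variable and its value.

\begin{lemma}\label{looplem}
In each setting, a system of $O(1)$ rules realizes an inequality
\begin{equation}\label{loop}
e\leq G(r)\,e+ru,\qquad G(r)=\theta^dH(r),
\end{equation}
where $H$ is a nonzero polynomial with nonnegative rational coefficients, $G(r_0)=1$, $G'(r_0)<0$, and $G<1$ on $(r_0,1]$. Exactly $d$ rules are raised, each with $|S''|=1$.

In settings {\rm (I)} and {\rm (II)}, the raised rule has the form $y(S)\leq\theta e$, and $e$ occurs on the right of no other rule. The realization remains valid if $\theta$ is replaced by any positive number in both the rules and \eqref{loop}.
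\end{lemma}

\begin{proof}
Put $\theta_0=\theta(r_0)$. In settings (I) and (III) we have $r_0\theta_0^d<1$. So there are positive integers $P,Q$ such that $H(r)=r+(P/Q)r^2$ satisfies $\theta_0^dH(r_0)=1$. Take the rules
\begin{gather*}
v_1\leq\theta e,\qquad v_2\leq\theta v_1,\quad\ldots,\quad v_d\leq\theta v_{d-1},\\
\sum_{m=1}^Qw_{lm}\leq rv_d\quad(1\leq l\leq P),\qquad e\leq r\Big(v_d+\sum_{l=1}^Pw_{lm}+u\Big)\quad(1\leq m\leq Q).
\end{gather*}
Averaging the last family gives \eqref{loop}. Conversely, take $v_l=\theta^le$ and $w_{lm}=rv_d/Q$. Logarithmic differentiation gives
$$
G'(r_0)=\frac{2-r_0\theta_0^d}{r_0}-\frac d{1-r_0}.
$$
In setting (I) this equals $\psi(r_0)/(r_0(1-r_0))<0$. In setting (III) it is less than $2/r_0-d\leq0$.

In setting (II), write $1/(r_0\theta_0)=P/Q<1$ and let $H(r)=(P/Q)r$. With indices modulo $Q$, take the rules
$$
v_1+\dots+v_Q\leq\theta e,\qquad e\leq r(v_{m+1}+\dots+v_{m+P}+u)\quad(1\leq m\leq Q).
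$$
Averaging again gives \eqref{loop}, and conversely one takes $v_m=\theta e/Q$. Here $G'(r_0)=1/r_0-1/(1-r_0)<0$.

In all settings the auxiliary variables vanish when $e=0$. Finally, $G$ is a product of linear functions that are positive on $(0,1)$. It is therefore log-concave, and so strictly decreasing on $[r_0,1]$.
\end{proof}

Write the positive rational number $\gamma=-G'(r_0)/(3r_0)$ as a ratio $\gamma_1/\gamma_2$ of positive integers, and set
$$
g(r)=\gamma(\rho-1),\qquad h(r)=\frac{1-G(r)}{r^2}.
$$
Both functions vanish at $r_0$, have the same positive derivative there, and are positive on $(r_0,1]$. Hence $\log(h/g)$ extends to a smooth function on $[r_0,1]$ that vanishes at $r_0$. Since $\log\rho\geq3(r-r_0)$ on this interval, there is a constant $C$ with
\begin{equation}\label{gh}
\rho^{-C}g\leq h\leq\rho^{C}g\qquad\text{on }[r_0,1].
\end{equation}

\subsection{The cube}\label{s:cube}
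With $x_0=z_0=0$, consider for $1\leq i\leq k$ the equations
\begin{equation}\label{exact}
a_i=x_i-\frac{x_{i-1}}4,\qquad b_i=1-x_i-\frac{x_{i-1}}4,\qquad z_i=\frac{z_{i-1}}{16}+a_i .
\end{equation}
The conditions $a_i,b_i\geq0$ define a Klee--Minty cube. Since $a_ib_i=a_i-x_i^2+x_{i-1}^2/16$, we have
\begin{equation}\label{parabola}
z_i-x_i^2=\frac{z_{i-1}-x_{i-1}^2}{16}+a_ib_i .
\end{equation}
A truth assignment $\sigma$ to $X_1,\dots,X_k$ determines a vertex by
\begin{equation}\label{vertex}
x_i=1-\frac{x_{i-1}}4\ \text{ if $X_i$ is true},\qquad x_i=\frac{x_{i-1}}4\ \text{ if $X_i$ is false}.
\end{equation}
Associate $a_i$ with the literal $X_i$ and $b_i$ with $\neg X_i$. At the vertex $x(\sigma)$, all variables lie in $[0,1]$ and $z_k=x_k^2$. The variable of a true literal is at least $1/2$, and that of a false literal is $0$.

If $i$ is the last index at which $\sigma$ and $\sigma'$ differ, then $|x_i(\sigma)-x_i(\sigma')|\geq1/2$. Each later step divides the difference by $4$, so
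\begin{equation}\label{sep}
|x_k(\sigma)-x_k(\sigma')|\geq2\cdot4^{-k}\qquad(\sigma\neq\sigma').
\end{equation}

\subsection{The full system}
Let $\varphi$ be a formula in conjunctive normal form in $X_1,\dots,X_k$, with $m$ clauses of at most three literals each. Fix an integer $\Lambda\geq2r_0^{-3}$, so that $\rho\leq\Lambda/2$. Put $L=10k$ and $\delta=\Lambda^{-L}$. The system has a variable $y_0$, which serves as the unit, and consists of three groups.

The first group is a relaxed cube. For $1\leq i\leq k$, and for each clause, impose
\begin{equation}\label{sysA}
\begin{gathered}
4x_i\asymp x_{i-1}+4a_i,\qquad 4x_i+x_{i-1}+4b_i\asymp4y_0,\qquad 16z_i\asymp z_{i-1}+16a_i,\\
a_i,b_i,x_i\preceq y_0,\qquad z_i\preceq2y_0,\qquad y_0\preceq2\,(\text{sum of the variables of the literals in the clause}).
\end{gathered}
\end{equation}
The second group scales $x_k$ and $z_k$ down and compares the latter with $g^2$. With $u_0$ standing for $x_k$, impose
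\begin{equation}\label{sysB}
\begin{gathered}
\Lambda u_l\preceq u_{l-1},\qquad z_{k+l-1}\preceq\Lambda^2z_{k+l}\qquad(1\leq l\leq L),\\
\gamma_2q+\gamma_1y_0\preceq\gamma_1y_0,\qquad \gamma_2z_{k+L}+\gamma_1q\preceq\gamma_1q .
\end{gathered}
\end{equation}
The last two inequalities say that $q\leq gy_0$ and $z_{k+L}\leq gq$. The third group attaches the loop:
\begin{equation}\label{sysC}
y_0\leq re,\qquad e\preceq\Lambda y_0,\qquad e\leq G(r)e+ru_L .
\end{equation}
Realize these inequalities by Lemmas \ref{relaxlem} and \ref{looplem}, noting that $y_0\leq re$ is already a rule. Let $\Gamma(\varphi)$ be the game given by Lemma \ref{rulelem}. It has $O(k+m)$ strategies and can be written down in polynomial time. It has $d$ raised ties, and in settings (I) and (II) we take it to be a one-cell game.

\begin{lemma}\label{redlem}
In $\Gamma(\varphi)$, the parameter $r$ is blocked if and only if $r\geq r_0$ and \eqref{sysA} has a solution with $y_0=1$ and
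\begin{equation}\label{reduced}
h(r)\leq\rho^L\delta x_k,\qquad \delta^2z_k\leq\rho^Lg(r)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $y_0=0$, then \eqref{sysA}--\eqref{sysC} force every variable to vanish, and the auxiliary variables vanish with them. A nonzero solution may therefore be scaled so that $y_0=1$. Then $0\leq q\leq g$ gives $r\geq r_0$, so $G(r)\leq1$. Now \eqref{sysC} gives $e\geq1/r$ and hence $h\leq u_L$. Also \eqref{sysB} gives $u_L\leq\rho^L\delta x_k$ and $\delta^2z_k\leq\rho^Lz_{k+L}\leq\rho^Lg^2$.

Conversely, given \eqref{reduced}, take $u_l=(\rho/\Lambda)^lx_k$, $z_{k+l}=(\rho\Lambda^2)^{-l}z_k$, $q=g$ and $e=1/r$.
\end{proof}

The relations \eqref{sysA} are accurate only when $\rho$ is very close to $1$. The next proof shows that the loop itself enforces this.

\begin{proposition}\label{mainprop}
There is $k_0$, depending only on $\beta,d,r_0$, such that the following hold in $\Gamma(\varphi)$ for $k\geq k_0$.
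\begin{itemize}
\item[(i)] For each assignment $\sigma$ satisfying $\varphi$, there is a blocked $r$ with $g(r)=\delta x_k(\sigma)$.
\item[(ii)] If $r$ is blocked, then $r=r_0+O(2^{-L})$, and $|g(r)/\delta-x_k(\sigma)|<4^{-k}$ for some $\sigma$ satisfying $\varphi$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $k$ so large that $L\geq C$ and $\delta<g(1)$.

(i) There is $r\in[r_0,1)$ with $g(r)=\delta x_k(\sigma)$. Since $\rho\geq1$, the vertex of $\sigma$ satisfies \eqref{sysA}. It satisfies \eqref{reduced} by \eqref{gh} and $z_k=x_k^2$.

(ii) Take a solution as in Lemma \ref{redlem}. All variables in \eqref{sysA} are $O(1)$. By \eqref{gh} and \eqref{reduced},
$$
g\leq\rho^Ch\leq\rho^C(\rho/\Lambda)^Lx_k=O(2^{-L}).
$$
So $\rho-1$ and $r-r_0$ are $O(2^{-L})$. With $\eps=L2^{-L}$, it follows that $\rho^{2L}=1+O(\eps)$.

The equations \eqref{exact} now hold with errors $O(\eps)$, and hence so does \eqref{parabola}. Iterating \eqref{parabola}, and summing the errors as a geometric series, we obtain
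\begin{equation}\label{est1}
z_k-x_k^2=\sum_{i=1}^k16^{i-k}a_ib_i+O(\eps).
\end{equation}
Put $s=g/\delta$. By \eqref{gh} and \eqref{reduced}, $s\leq\rho^{2L}x_k$ and $z_k\leq\rho^Ls^2$. Therefore
\begin{equation}\label{est2}
z_k-O(\eps)\leq s^2\leq x_k^2+O(\eps).
\end{equation}
The terms of the sum in \eqref{est1} are nonnegative. So \eqref{est1} and \eqref{est2} give $a_ib_i=O(16^k\eps)$ for each $i$, and $|s^2-x_k^2|=O(\eps)$. In particular $|s-x_k|=O(\sqrt\eps)$. Since $a_i+b_i\geq1/2-O(\eps)$, we also get
$$
\min\{a_i,b_i\}=O(16^k\eps).
$$

Let $\sigma$ make $X_i$ true exactly when $a_i\geq b_i$. The variable of every false literal is then $O(16^k\eps)$. As $L=10k$, both $16^k\eps$ and $\sqrt\eps$ are $o(4^{-k})$. The variables of each clause sum to at least $1/(2\rho)$, so for large $k$ each clause contains a true literal. Finally, the recursion \eqref{vertex} for $\sigma$ holds with errors $O(16^k\eps)$. It is a contraction, so $|x_k-x_k(\sigma)|=O(16^k\eps)$. Hence $|s-x_k(\sigma)|<4^{-k}$ for large $k$.
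\end{proof}

\section{Analysis of small losses: hardness}\label{s:hard}

\subsection{One raised tie}

\begin{theorem}\label{hardthm}
Fix a rational $\beta>1$ and a number $0<c<c_*(\beta)$. There is a polynomial-time map from 3-CNF formulas to one-cell games with multiplier $\beta$, under which satisfiable formulas give $\lV<-c$ and unsatisfiable formulas give $\lV=0$. Thus it is NP-hard to distinguish these two cases.
\end{theorem}

\begin{proof}
Since $V(r_*)<-c$, we can choose a rational $r_0>r_*$, in setting (I) or (II), with $V(r_0)<-c$. Add unused variables to $\varphi$, if necessary, so that $k$ exceeds a sufficiently large constant, and form $\Gamma(\varphi)$. If $\varphi$ is unsatisfiable, no $r$ is blocked, by Proposition \ref{mainprop}, and $\lV=0$. If $\varphi$ is satisfiable, some $r=r_0+O(2^{-L})$ is blocked, and $\lV\leq V(r)<-c$.
\end{proof}

\begin{corollary}\label{conpcor}
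For each rational $\beta>1$, deciding whether a one-cell game has a value is coNP-complete. So is deciding whether $\lV\geq0$ in a finite single-state generalized recursive game with rational data.
\end{corollary}

\begin{proof}
Hardness follows from Theorem \ref{hardthm}, and membership from Proposition \ref{upperprop}(ii).
\end{proof}

\begin{remark}
The reduction has linear size. Under the exponential time hypothesis, 3-SAT has no algorithm running in time $2^{o(k+m)}$ \cite{IPZ}. On that hypothesis, existence of a value for one-cell games with $N$ strategies cannot be decided in time $2^{o(N)}$. Time $2^{O(N)}$ suffices, by Proposition \ref{upperprop}.
\end{remark}

\subsection{Several raised ties}

\begin{theorem}\label{manythm}
For each $0<c<1$ there is $d$ such that it is NP-hard to distinguish $\lV<-c$ from $\lV=0$ among RPS games with $\beta=2$ and $d$ raised ties.
\end{theorem}

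\begin{proof}
Choose a rational $r_0>0$ with $V(r_0)<-c$, and an integer $d\geq2/r_0$. Repeat the proof of Theorem \ref{hardthm} in setting (III).
\end{proof}

The constant guess $-1/2$ estimates $\lV$ to within $1/2$ in every RPS game. By Theorem \ref{manythm}, no polynomial-time algorithm achieves a smaller constant error on all RPS games with $\beta=2$, unless $\mathrm P=\mathrm{NP}$.

\section{Unconditional lower bounds}\label{s:uncond}

\subsection{The number of strategies}
We apply the construction to the simplest contradiction. The resulting game has no negative barrier, but it comes very close to having one at exponentially many places.

\begin{theorem}\label{repthm}
Fix a rational $\beta>1$ and $0<c<c_*(\beta)$. There is $\alpha>0$ such that, for all large $N$, some one-cell game with $N$ strategies has value $0$, and yet $\lV_\Pi<-c$ for every nonempty set $\Pi$ of at most $2^{\alpha N}$ mixed strategies. In this game $\lV_n<-c$ for all $n\leq2^{\alpha N}$.
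\end{theorem}

\begin{proof}
Choose $r_0$ as in Theorem \ref{hardthm}. Let $\varphi=X_1\wedge\neg X_1$, regarded as a formula in $k$ variables, with $k$ large. By Proposition \ref{mainprop}, $\Gamma(\varphi)$ has value $0$.

Set $x_1=a_1=b_1=z_1=1/2$. Continue by \eqref{vertex} and \eqref{exact}, with $X_2,\dots,X_{k-1}$ arbitrary and $X_k$ true. This gives $2^{k-2}$ points, each satisfying \eqref{sysA} with $y_0=1$ whenever $\rho\geq1$. They have $x_k\geq3/4$, and $z_k=x_k^2+4\cdot16^{-k}$ by \eqref{parabola}. Hence $\sqrt{z_k}=x_k+O(16^{-k})$. For each point define $r<r'$ by
$$
g(r')=\delta\sqrt{z_k},\qquad r=r'-\delta8^{-k}.
$$
The values of $x_k$ are separated as in \eqref{sep}, and $g'$ lies between two positive constants on $[r_0,1]$. So the $2^{k-2}$ intervals $[r,r']$ are disjoint and lie in $[r_0,r_0+O(\delta)]$.

\emph{We claim that no $\pi$ satisfies both $\pi^TM(r)>0$ and $\pi^TM(r')>0$.} Let $\widetilde M$ be $M(r')$ with its column $e$ replaced by that of $M(r)$. Such a $\pi$ would satisfy $\pi^T\widetilde M>0$. It therefore suffices to find a nonzero $y\geq0$ with $\widetilde My\leq0$.

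The variable $e$ occurs on the right of only two rules, namely $y_0\leq re$ and the raised rule. So we must solve the system at the parameter $r'$, except that these two rules are taken at $r$. Write $\rho=\rho(r')$. Satisfy \eqref{sysB} as in Lemma \ref{redlem}, with $u_L=\rho^L\delta x_k$; this is possible because $\delta^2z_k=g(r')^2$. Take $e=1/r$, which satisfies the first two conditions of \eqref{sysC}. By Lemma \ref{looplem}, it remains to check that
\begin{equation}\label{last}
1-\theta(r)H(r')\leq rr'\rho^L\delta x_k .
\end{equation}
Since $\theta(r)=\theta(r')+\kappa\delta8^{-k}$, the left side equals $r'^2h(r')-\kappa\delta8^{-k}H(r')$. By \eqref{gh}, $h(r')\leq\rho^L\delta\sqrt{z_k}$. Thus \eqref{last} follows from
$$
r'\rho^L\big(r'\sqrt{z_k}-rx_k\big)\leq\kappa8^{-k}H(r').
$$
Here the left side is $O(16^{-k})$, while $H(r')\geq H(r_0)>0$. This proves the claim for large $k$.

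For a fixed $\pi$, the set of parameters at which $\pi^TM>0$ is an interval, because $M$ is affine in the parameter. By the claim, this interval contains at most one of our $2^{k-2}$ left endpoints. If $|\Pi|<2^{k-2}$, there is therefore a left endpoint $r$ at which $\pi^TM(r)$ has a nonpositive entry for every $\pi\in\Pi$. This says that $T_\Pi(V(r))\leq V(r)$, so $\lV_\Pi\leq V(r)<-c$ by Lemma \ref{barlem}.

The game has $O(k)$ strategies, and adding empty rules brings this number up to any larger $N$. This proves the first assertion. For the second, let $\Pi$ consist of one optimal strategy for each of the matrices $A+B\lV_l$, $0\leq l<n$. Then $\lV_n=T_\Pi^n(-1)\leq\lV_\Pi$.
\end{proof}

\begin{remark}
If $\pi$ satisfies \eqref{crit}, then $\pi^T(A+V(B-J))>0$ for all $V\in[-t,0)$, so $\lV_{\{\pi\}}\geq0$. Hence no strategy satisfies \eqref{crit} in these games. The necessity statement of \cite[Corollary 4.11]{CCZ} thus requires player 1 to be confined to one repeated strategy. The sufficiency of \eqref{crit} is unaffected.
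\end{remark}

\subsection{The number of fixed points}

\begin{theorem}\label{fixthm}
The fixed-point set of the value map of an $N\times N$ generalized recursive game has at most $N4^N$ connected components. For large $N$, there is a one-cell game with $\beta=2$ and $N$ strategies for which it has $2^{\Omega(N)}$ components. After a suitable small constant is subtracted from all entries of $A$, that game has finitely many fixed points, of which $2^{\Omega(N)}$ are attracting from both sides.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upperprop}(i). For the lower bound, use setting (I) and the formula with $k$ variables and no clauses, padding with empty rules as before. Put $f(V)=T(V)-V$. By Lemma \ref{rulelem}, $f\geq0$ on $[-1,0)$, so its zeros there are the points $V(r)$ with $r$ blocked. Proposition \ref{mainprop}(i) gives zeros $V_1<\dots<V_{2^k}$. By Proposition \ref{mainprop}(ii) and \eqref{sep}, $f$ is positive somewhere between any two of them. Also $f(-1)>0$, because $0$ is not blocked. So there are points
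$$
V_1'<V_1<V_2'<V_2<\dots<V_{2^k}'<V_{2^k},\qquad f(V_l')>0=f(V_l),
$$
and the fixed-point set has at least $2^k$ components.

Subtracting $\eta$ from the entries of $A$ replaces $f$ by $f-\eta$. By Appendix \ref{s:upper}, the graph of $f$ is covered by the graphs of finitely many rational functions. Choose $0<\eta<\min_lf(V_l')$ so that none of these is identically $\eta$. Then $f-\eta$ has finitely many zeros. Each interval $(V_l',V_l)$ contains a zero at which the sign passes from positive to negative. The value map is continuous and nondecreasing, so its iterates converge to such a zero from both sides.
\end{proof}

\section{Discussion and open problems}\label{s:disc}

One entry of $B$ greater than one is enough to make existence of a value coNP-complete, even for symmetric games with payoffs $0,\pm1$. Unless $\mathrm P=\mathrm{NP}$, therefore, \eqref{crit} cannot be improved to a necessary and sufficient condition that is testable in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, games of value zero do not even admit polynomial-size certificates of that fact. For one-cell games, Theorems \ref{easythm} and \ref{hardthm} show exactly what remains possible: whether the loss can be kept below a fixed rational $c\in(0,1]$ is decided by a linear program when $c\geq c_*(\beta)$, and is coNP-hard otherwise.

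These are worst-case results, for the notion of value in \eqref{values}. The negative barriers in our examples lie in an exponentially short interval, and we claim nothing of the kind for Guts itself or for typical games.

Several questions remain. What is the exact threshold for two or more raised ties? Theorem \ref{manythm} shows only that the hard range exhausts $(0,1)$ as their number grows. That proof uses ties off the diagonal, and we do not know the threshold when arbitrarily many diagonal ties, and no others, are raised. It would also be interesting to find the base of the exponential in Theorem \ref{fixthm}, and the true order of the number of components for $m\times n$ games with $m$ fixed.

\appendix
\section{Upper bounds for general games}\label{s:upper}

The arguments here are standard in parametric linear programming; compare \cite{BCLL,COS}. Consider an $m\times n$ game, and put $f(V)=T(V)-V$. Then $f(V)$ is the minimum of $v$ subject to
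$$
\big(A+V(B-J)\big)y\leq v\mathbf 1,\qquad y\geq0,\qquad \sum_jy_j=1 .
$$
The minimum is attained at a vertex, which is determined by the equation and a set $I$ of $n$ tight inequalities. For each of the $\binom{m+n}{n}$ choices of $I$, Cramer's rule expresses the candidate vertex through polynomials in $V$ of degree at most $n$. Write its $v$-coordinate as $P_I(V)/Q_I(V)$, where $Q_I$ is the determinant of the system. Thus for every $V$ there is an $I$ with $Q_I(V)\neq0$ and $f(V)=P_I(V)/Q_I(V)$. For rational data, these polynomials have coefficients of polynomial bit length and can be computed from $I$ in polynomial time.

\begin{proposition}\label{upperprop}
For an $m\times n$ single-state generalized recursive game, the following hold.
\begin{itemize}
\item[(i)] The fixed-point set of $T$ has at most $n\binom{m+n}{n}$ components.
\item[(ii)] For rational data, the condition $\lV\geq0$ is in coNP. It is decidable in time $\binom{m+n}{n}$ times a polynomial in the input size.
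\item[(iii)] For rational data with $B\leq J$, it is decidable in polynomial time.
\end{itemize}
\end{proposition}

\begin{proof}
(i) A boundary point $V$ of the zero set of $f$ is a limit of points $V_l$ with $f(V_l)\neq0$. Along a subsequence a single $I$ serves for all $l$, and then $0\neq P_I(V_l)=f(V_l)Q_I(V_l)\to0$. So $V$ is a root of a nonzero polynomial $P_I$. Every component other than $\R$ itself contains a boundary point, and the bound follows.

(ii) By Lemma \ref{barlem}, $\lV<0$ if and only if, for some $I$ and some $V\in[-t,0)$, the candidate vertex is defined, is feasible, and has $v\leq0$. For a given $I$, this asks whether a list of sign conditions on univariate rational polynomials of degree $O(n)$ has a real solution. That is decidable in polynomial time \cite[Chapter 10]{BPR}. One may either guess $I$ or try every $I$.

(iii) Clear denominators. By Cauchy's root bound, one can compute $\eta\in(0,t]$ of polynomial bit length such that no nonzero $P_I$ has a root in $[-\eta,0)$. If $f(-\eta)\leq0$, then $\lV<0$. If $f(-\eta)>0$, then $f>0$ on $[-\eta,0)$ by the proof of (i). Also $f>0$ on $[-t,-\eta]$, since $f$ is nonincreasing when $B\leq J$. So $\lV\geq0$ if and only if $f(-\eta)>0$, which is one linear program.
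\end{proof}

\end{document}
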